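\documentclass[conference, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{\LARGE \bf Data Gathering by Collectors That Receive While Moving:\\ Tight Delay Bounds for Every Nonincreasing Rate Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \pagestyle{plain}

\begin{abstract}
We study $m$ mobile collectors that gather messages of equal size. The messages arrive as a Poisson process in a square, with a location density bounded above and away from zero. Collectors do not interfere with each other, and each completes one reception before starting another. A collector may move while it receives, at a fraction $R(d)$ of the peak rate that is an arbitrary nonincreasing function of the distance $d$. For every such $R$ and every load $1/2\le\rho<1$, we show that the optimal mean delay is $\frac{s}{2m(1-\rho)}+\Theta(s(1+\Phi))$. Here $s$ is the reception time at the peak rate, $\Phi$ is an explicit functional of $R$ and $\rho$, and the implied constants depend on neither. In heavy load, mobility therefore adds nothing to the leading term of the delay exactly when $R'(0)=0$, and adds only a bounded amount exactly when $\int_0^1(1-R(u))u^{-4}du<\infty$. The disk model satisfies both conditions. For an aerial collector with a Shannon rate the added delay is $\Theta((1-\rho)^{-1/2})$. Whenever $R'(0)=0$, partitioning the region among the collectors loses a factor of at least $m$ in heavy load.
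\end{abstract}

\section{Introduction}

Robots and aerial vehicles are widely studied as a means of collecting data from sensors that are too far apart to form a network (e.g., \cite{CM10,KA09,LeNy08,LZZ16}). Such a collector can reach a message by radio, by travel, or by a mixture of the two. The basic performance question is how much delay the need to travel adds to the queueing delay that would occur anyway. In this paper we answer this question, up to constant factors, for collectors that keep receiving while they move.

In our model, messages appear at random times and places in a square. Each collector receives one message at a time, at a rate that falls with distance, and it may travel during the reception. We assume nothing about the rate except that it is nonincreasing. The model thus covers a fixed communication range, a finite menu of modulation schemes, and a Shannon rate under bounded path loss.

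The starting point of this subject is the Dynamic Traveling Repairman Problem (DTRP) of Bertsimas and van Ryzin \cite{BvR91,BvR93}. There the vehicle must go to each demand, and the optimal delay at load $\rho$ is $\Theta((1-\rho)^{-2})$. \c{C}elik and Modiano \cite{CM10,CM12} let the collector receive at a constant rate from within a distance $r$, and showed that the delay drops to $\Theta((1-\rho)^{-1})$. Recently, Cachon, Cetin and Yu \cite{CCY26} determined the joint dependence on range and load. In a unit square it is
\begin{equation}\label{eq:ccy}
\Theta\Big(\frac{1+\min\{1/r,\,1/(1-\rho)\}}{1-\rho}\Big).
\end{equation}
In these works travel and service take separate time. As a result, unless one position covers the whole region, travel adds a term of order at least $1/(1-\rho)$ to the delay of the M/D/1 queue \cite[Theorem 3]{CM10}. The paper \cite{CM10} names distance-dependent rates and nonuniform locations as open directions. It also conjectures that, with several collectors, dividing the region among them is optimal in heavy load.

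A separate line of work uses more detailed channel models. It includes the fluid stability analysis of a data harvesting server in \cite{LeNy08}, polling formulas for ferries on periodic routes in \cite{KA09}, and trajectory design for aerial vehicles that communicate in flight in \cite{LZZ16,BM19}. We know of no earlier delay bounds near capacity, valid over all policies, for collectors that receive in motion from randomly placed sources.

Our contributions, for the model of Section \ref{sec:model}, are as follows. We subtract the delay $s/(2m(1-\rho))$ of an ideal pooled queue from the optimal delay, and determine the order of the \emph{remainder} for all rate functions and all loads $\rho\ge1/2$ (Theorem \ref{thm:main}). This gives necessary and sufficient conditions on the channel for three properties: the $1/(1-\rho)$ scaling of \cite{CM10}, asymptotic equality with the ideal queue, and a bounded remainder (Corollary \ref{cor:criteria}). For the disk model in a unit square, the counterpart of \eqref{eq:ccy} is
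\[
\frac{s}{2m(1-\rho)}+\Theta\big(1+\min\{1/r,\,1/(1-\rho)\}^2\big).
\]
So for a fixed range, the cost of mobility stays bounded as $\rho\to1$. Finally, we show that partitioning is far from optimal for collectors that receive in motion. The conjecture of \cite{CM10} itself concerns collectors that stop, and we do not address it.

The proofs build on several known ideas. Lemma \ref{lem:balance} is a form of the work decomposition for polling systems \cite{BG87}, derived by the drift method (e.g., \cite{ES12}). The lower bound localizes the nearest neighbor argument of \cite{BvR91} to each level of the backlog. The policy uses Sekanina's ordering of a tree \cite{Sek60,AB95}, and cyclic dispatching, which is known to reproduce the M/D/$m$ queue \cite{Iv83}. Its new feature is that it serves only a percolating cluster of the waiting messages, and holds the others until later arrivals connect them.

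Section \ref{sec:model} gives the model and the main result. Section \ref{sec:balance} relates delay to lost capacity, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:policies} presents the matching policy and evaluates the result for particular channels. Section \ref{sec:multi} treats partitioning among multiple collectors.

\section{Model}\label{sec:model}

Messages arrive as a Poisson process of intensity $\lambda$ in a square of area $A$. Their locations are independent, with a density between $\theta/A$ and $1/(\theta A)$ for some $0<\theta\le1$. Each message carries $s$ units of work. There are $m$ collectors, which move at speed at most $v$. A collector at distance $d$ from the message it is receiving removes work at rate $R(d)$, whether or not it is moving. The \emph{rate function} $R:[0,\infty)\to[0,1]$ is nonincreasing, with $R(0)=1$. As in \cite{CM10}, receptions by different collectors do not interfere, and they are not preempted: a collector that starts a message receives all of it before starting another.

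A policy may be randomized and may use the whole past, including the locations of all waiting messages. The system starts empty. Let $N(t)$ be the number of messages in the system and $V(t)$ their remaining work. The delay of a policy is defined through Little's law as
\[
T=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\E[N(u)]\,du ,
\]
and $T^*$ is its infimum over all policies. The load is $\rho=\lambda s/m$, and we write $\eps=1-\rho$.

The channel enters our bounds through the following quantities:
\begin{gather}
\psi(n)=\frac{1-R(\sqrt{A/n})}{\sqrt n},\qquad n^*=\sup\{n>0:\psi(n)\ge\eps\},\nonumber\\
\Phi=\int_0^{1/\eps}\min\{1,n\psi(n)\}\,dn+\Big(n^*-\frac1\eps\Big)^+ ,\label{eq:Phi}
\end{gather}
where $\sup\emptyset=0$. To interpret them, suppose that $n$ messages are waiting. Neighbors are then about $\sqrt{A/n}$ apart. Moving from one to the next takes a time proportional to $1/\sqrt n$, during which a fraction of about $1-R(\sqrt{A/n})$ of the rate is lost. Thus $\psi(n)$ measures the share of capacity lost at backlog $n$, and $n^*$ is the backlog at which this loss equals the spare capacity.

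\begin{theorem}\label{thm:main}
There are constants $0<c<C<\infty$, depending only on $m$, $\theta$ and $vs/\sqrt A$, such that for every rate function and every $1/2\le\rho<1$,
\[
c\,s(1+\Phi)\ \le\ T^*-\frac{s}{2m(1-\rho)}\ \le\ C\,s(1+\Phi).
\]
\end{theorem}

The two inequalities are Theorems \ref{thm:lower} and \ref{thm:upper} below. The following consequence is derived in Appendix C.

\begin{corollary}\label{cor:criteria}
Fix all parameters except $\lambda$, and let $\rho\to1$.
\begin{enumerate}
\item[(a)] $(1-\rho)T^*$ is bounded if and only if $1-R(d)=O(d)$ as $d\to0$.
\item[(b)] $(1-\rho)T^*\to s/(2m)$ if and only if $1-R(d)=o(d)$ as $d\to0$, that is, $R'(0)=0$.
\item[(c)] $T^*-s/(2m(1-\rho))$ is bounded if and only if $\int_0^1(1-R(u))u^{-4}\,du<\infty$.
\end{enumerate}
\end{corollary}

In the proofs we choose units in which $A=s=1$. The letters $c$ and $C$ denote positive constants that depend only on $m,\theta,v$ and may change from line to line. Put $\gamma(d)=d(1-R(d))$, so that $\psi(n)=\gamma(n^{-1/2})$. Since $R$ is nonincreasing, $\gamma$ is nondecreasing and
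\begin{equation}\label{eq:psi1}
\psi(n)\le n^{-1/2},\qquad \psi(an)\le\psi(n)/\sqrt a\quad(a\ge1).
\end{equation}
In particular $\psi$ is nonincreasing, which gives
\begin{equation}\label{eq:psi2}
\int_{y/2}^{y}\min\{1,n\psi(n)\}\,dn\ \ge\ \frac y4\min\{1,y\psi(y)\}\qquad(y>0).
\end{equation}
Let $I$ denote the integral in \eqref{eq:Phi}. If $n^*\ge1/\eps$, then $\psi\ge\eps$ on $(0,1/\eps)$. Hence
\begin{equation}\label{eq:psi3}
n^*\ge1/\eps\quad\Longrightarrow\quad I\ge\frac1{2\eps}\ \text{ and }\ \frac{n^*}2\le\Phi\le n^*.
\end{equation}

\section{Work Balance}\label{sec:balance}

In this section we show that the delay added by mobility is governed by the size of the backlog at the moments when capacity is lost.

The \emph{loss rate} of a collector is one minus its current reception rate. It equals one when the collector is not receiving. Its integral over a period is the \emph{loss} in that period. We call a nonanticipating pair $(U,\ell)$ a \emph{work process} if $U\ge0$, $U(0)\le1$, $0\le\ell\le1$, and $U$ jumps by $1/m$ at each arrival and otherwise decreases at rate $1-\ell$. Under any policy, $U=V/m$ and the average $\ell$ of the $m$ loss rates form a work process.

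Time averages need not converge under an arbitrary policy. We therefore define $\avg{Y}$ as the limit of $\frac1t\int_0^t\E[Y(u)]du$ along a fixed free ultrafilter on the positive integers. This average is linear and monotone, is at most the upper limit, and is invariant under time shifts when $Y$ is bounded. We write $\pi(E)=\avg{\one_E}$.

\begin{lemma}\label{lem:balance}
Let $\rho<1$, and let $(U,\ell)$ be a work process with $\limsup_t\frac1t\int_0^t\E[U]<\infty$. Define $\xi=\eps^{-1}\sup_H\avg{\min(U,H)\,\ell}$. Then
\begin{enumerate}
\item[(a)] $\avg\ell=\eps$;
\item[(b)] $\sup_H\avg{\min(U,H)}=\dfrac{\rho}{2m\eps}+\xi$;
\item[(c)] $\pi(U\le x)\le4m\eps(x+1)$ for all $x\ge0$, if $\rho\ge1/2$;
\item[(d)] $\pi(U\le x)\ge\eps x/3$ for $2\xi\le x\le1/\eps$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $u=\E[U(t)]\le t+1$. Since $U$ decreases at rate at most one, $\int_t^{t+u}\E[U]\ge u^2/2$. The hypothesis then gives $\E[U(t)]=O(\sqrt t)$.

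Let $\phi$ be bounded and Lipschitz. The expectation of $\int_0^{U(t)}\phi$ is $o(t)$, so its average drift is zero. Using $\lambda/m=1-\eps$, this says
\begin{equation}\label{eq:drift}
\avg{\phi(U)(\ell-\eps)}+\lambda\Big\langle\int_0^{1/m}\big(\phi(U+z)-\phi(U)\big)dz\Big\rangle=0 .
\end{equation}
Taking $\phi=1$ gives (a). Put $\sigma=\lambda/(2m^2)=\rho/(2m)$. For $\phi(u)=\min(u,H)$, the second term of \eqref{eq:drift} lies between $\sigma\pi(U\le H-1)$ and $\sigma$. It tends to $\sigma$ as $H\to\infty$ by Markov's inequality, which gives (b).

For $\phi(u)=(x-u)^+$ we obtain
\[
\sigma\,\pi(U\le x-1)\ \le\ \avg{(x-U)^+(\ell-\eps)}\ \le\ \sigma\,\pi(U\le x).
\]
By (a) the middle term is at most $\eps x$, which gives (c). Since $(x-U)^+=x-\min(U,x)$, it is also at least $\eps(x-\xi)-\eps x\,\pi(U\le x)$. In the range of (d) this yields $(\sigma+1)\pi(U\le x)\ge\eps x/2$, and $\sigma\le1/2$ completes the proof.
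\end{IEEEproof}

\begin{theorem}\label{thm:first}
Let $\rho<1$. For every policy with finite delay,
\[
T\ \ge\ \frac1{2m\eps}+\frac12+\xi ,
\]
where $\xi\ge0$ is defined by Lemma \ref{lem:balance} for $U=V/m$.
\end{theorem}
\begin{IEEEproof}
At most $m$ messages are partly received, so $V\le N\le V+m$. Hence Lemma \ref{lem:balance} applies, and $\E[N(t)]=o(t)$. The difference $N-V$ is the work already received from the messages still present. The received part of a message grows from $0$ to $1$ at rate at most one, so each departed message contributes at least $1/2$ to the integral of $N-V$. Therefore $\lambda T\ge m\avg U+\lambda/2$. Now apply Lemma \ref{lem:balance}(b) and $\lambda=m\rho$.
\end{IEEEproof}

For $m=1$, the first two terms are exactly the delay of the M/D/1 queue.

\section{Lower Bound on Delay}\label{sec:lower}

A policy could postpone awkward messages until the backlog is large and neighbors are close. We show that this cannot prevent losses at a small backlog, because a busy collector must then serve recent arrivals.

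\begin{theorem}\label{thm:lower}
For $1/2\le\rho<1$, every policy satisfies $T\ge\frac1{2m\eps}+c(1+\Phi)$.
\end{theorem}
\begin{IEEEproof}
We may assume that $T<\infty$. By Theorem \ref{thm:first}, it suffices to prove $\Phi\le C(1+\xi)$ for $U=V/m$. Put $C_0=2^{14}m/\theta$ and $c_0=\min(1,1/v)$.

\begin{lemma}\label{lem:window}
Let $x\ge1$ and suppose that $U(t)\le x$. Given the past at time $t$, with probability at least $3/4$,
\[
\int_t^{t+8x}\ell\ \ge\ c_0\,x\,\psi(C_0x).
\]
\end{lemma}
\begin{IEEEproof}
Let $d=(C_0x)^{-1/2}$. Call a message that arrives in the window $(t,t+8x]$ \emph{isolated} if no other message that is present at some time in the window lies within $4d$ of it. At most $2mx$ messages are present at time $t$, and the mean number of arrivals is at most $8mx$. So the expected number of arrivals that are not isolated is at most
\[
8mx\cdot10mx\cdot16\pi d^2/\theta\ \le\ mx/4 .
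\]
With probability at least $3/4$ there are at most $mx$ of them. Assume this event.

If $\int\ell\ge x$ we are done, since $\psi(C_0x)\le1$. Otherwise the collectors receive at least $7mx$ units of work in the window. At most $mx$ units come from the initial messages, at most $mx$ from arrivals that are not isolated, and at most $m$ from messages that are unfinished at the end. The closed disks of radius $2d$ around isolated messages are disjoint, so at most $m$ of them contain a collector at time $t$. Hence at least $5mx-2m\ge3mx$ isolated messages are completed in the window and have no collector within $2d$ at time $t$.

Consider such a message $z$ and the collector that receives it. There are two cases.
\begin{enumerate}
\item The collector stays at distance at least $d$ from $z$ throughout the reception. The reception lasts at least one time unit, so it causes a loss of at least $1-R(d)\ge\gamma(d)$.
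\item The collector comes closer than $d$. It then spends time at least $d/v$ of the window in the annulus with radii $d$ and $2d$ around $z$. Every message is at distance at least $d$ from this annulus. Whichever message it receives meanwhile, the collector loses at least $\gamma(d)/v$.
\end{enumerate}
At least half of the messages fall under the same case. Within one case, the periods charged to a given collector are disjoint. The total loss of the $m$ collectors is therefore at least $c_0mx\gamma(d)$. Divide by $m$ and note that $\gamma(d)=\psi(C_0x)$.
\end{IEEEproof}

We first bound the integral $I$. Put $\eta=1/(48m)$ and $x_0=\max(512/\eta^2,2\xi)$. Let $\mathcal X$ be the set of numbers $x=2^jx_0$, $j\ge0$, with $C_0x\le1/\eps$. For $x\in\mathcal X$, parts (c) and (d) of Lemma \ref{lem:balance} give
\begin{equation}\label{eq:band}
\pi(\eta x<U\le x)\ \ge\ \eps x/3-8m\eta\,\eps x\ =\ \eps x/6 .
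\end{equation}

Suppose that $\eta x<U(t)\le x$. On the window of Lemma \ref{lem:window}, the upward jumps of $U$ minus their mean form a martingale of variance at most $8x$. By Kolmogorov's inequality, it stays within $\eta x/4$ of zero with probability at least $1-128/(\eta^2x)\ge3/4$. Also $8x\eps\le1\le\eta x/4$. On this event $U$ therefore remains in $J_x=[\eta x/2,10x]$ throughout the window. Combining this with Lemma \ref{lem:window}, the conditional mean of $\int_t^{t+8x}\ell\,\one\{U\in J_x\}$ is at least $\frac12c_0x\psi(C_0x)$. Averaging over $t$ and using \eqref{eq:band}, we get
\[
\avg{U\ell\,\one\{U\in J_x\}}\ \ge\ c\,\eps\,x^2\psi(C_0x).
\]
No point belongs to more than $C$ of the intervals $J_x$, so $\sum_{x\in\mathcal X}x^2\psi(C_0x)\le C\xi$. The intervals $[C_0x,2C_0x]$, $x\in\mathcal X$, cover the part of $[0,1/\eps]$ beyond $C_0x_0$. Since $\psi$ is nonincreasing,
\begin{equation}\label{eq:Ibound}
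I\ \le\ C_0x_0+\tfrac32C_0^2\sum_{x\in\mathcal X}x^2\psi(C_0x)\ \le\ C(1+\xi).
\end{equation}

It remains to bound $n^*$ when $n^*>1/\eps$. Let $x=2(1/\eps+\xi)$. By Lemma \ref{lem:balance}(b) and Markov's inequality, $\pi(U\le x)\ge1/2$. Averaging Lemma \ref{lem:window} over $t$ gives $\eps=\avg\ell\ge c\,\psi(C_0x)$. By \eqref{eq:psi1}, $\psi(n)<\eps$ for all $n\ge Cx$, so $n^*\le C(1/\eps+\xi)$. Finally, $1/\eps\le2I$ by \eqref{eq:psi3}, and \eqref{eq:Ibound} gives $n^*\le C(1+\xi)$.
\end{IEEEproof}

\section{Collector Policies}\label{sec:policies}

We now construct a policy that matches Theorem \ref{thm:lower}. Throughout this section $1/2\le\rho<1$.

\subsection{Sweeps}

To serve a message at distance $d$, the collector heads straight for it at full speed and starts receiving once the distance is at most $v$. A reception lasts at least one time unit, so the collector is at the message when the reception ends. The loss of such a \emph{hop} is at most $d/v$. If $d\le v$, it is at most $\gamma(d)/v$.

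To \emph{sweep} a set of messages, the collector forms a minimum spanning tree on their locations and its own position, rooted at its own position. It lists the vertices along a depth-first walk, taking those of even depth at their first visit and those of odd depth at their last visit. It then serves the messages in this order, which is the ordering of \cite{Sek60,AB95}.

\begin{lemma}\label{lem:sweep}
A sweep of $M\ge1$ messages has loss at most $C\sqrt M$. If no edge of the tree is longer than $v/3$, the loss is at most $\frac2v\sum_e\gamma(3|e|)$, where the sum is over the edges of the tree.
\end{lemma}
\begin{IEEEproof}
Consider a step of the walk from odd to even depth. If it goes down the tree, its end is listed. If it goes up, its start is listed. Hence consecutive listed vertices are at most three steps apart. Each hop is thus no longer than the corresponding piece of the walk, and no longer than three times the longest edge in that piece. The walk uses every edge twice. This gives the second bound. It also gives the first, because a minimum spanning tree on $M+1$ points of the unit square has length $O(\sqrt M)$ \cite{Few55}.
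\end{IEEEproof}

\subsection{Cluster Policy}

Sweeping every waiting message can be wasteful. Among $n$ uniform points, the longest edge of the minimum spanning tree exceeds a typical edge by a factor of order $\sqrt{\log n}$ \cite{Pen97}, and the rate may collapse over this range of distances. The following policy avoids long hops by postponing the messages that would need them.

The policy uses two large constants. The first, $K\ge2$, depends only on $\theta$ and is fixed in Lemma \ref{lem:perc}. The second, $\kappa\ge\max(8,v^{-2})$, is fixed at the end of the proof of Theorem \ref{thm:upper}. Until then, the constants $C$ do not depend on $\kappa$. Let $k$ be the least integer with $k^2\ge45\kappa(1+\Phi)$, and divide the square into $b=k^2$ equal square \emph{cells}.

Arrivals are dealt to the $m$ collectors in cyclic order, regardless of location. Each collector works on its own messages, over the whole square, in successive \emph{frames}. If it has no messages, it moves to the center until one is assigned to it. At the start of a frame, let $n$ be the number of its \emph{fresh} messages, namely those that arrived since the start of its previous frame. Its other waiting messages are \emph{held}. Put $\mu=\theta n/b$.
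\begin{enumerate}
\item If $\mu<K$, the frame is \emph{small}. The collector sweeps all its waiting messages.
\item If $\mu\ge K$, the frame is \emph{large}. A cell is \emph{occupied} if it contains a fresh message and \emph{vacant} otherwise. A \emph{cluster} is a component of occupied cells, where cells are adjacent if they share a side. The collector selects, by any fixed rule, a cluster $\mathcal C$ that joins the left and right sides of the square.
\begin{enumerate}
\item If $\mathcal C$ exists and at most $b$ waiting messages lie outside it, the collector sweeps the waiting messages in $\mathcal C$ and holds the rest. If its own cell is not in $\mathcal C$, it first makes an \emph{entry move} to one of the messages in $\mathcal C$.
\item Otherwise the frame is a \emph{fallback}, and the collector sweeps all its waiting messages.
\end{enumerate}
\end{enumerate}
The whole frame is planned at its start. At most $b$ messages are ever held, and $n\ge2b$ in a large frame.

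Fix one collector. Let $L_Q$ be the number of held messages in cell $Q$ at the start of a frame, and put $S=\sum_QL_Q^2\le b^2$. Let $S'$ be the value of $S$ in the next frame. By the \emph{history} we mean the collector's past at the start of the frame, including $n$ but excluding the locations of the fresh messages. Given the history, these locations are independent and have the arrival density.

\begin{lemma}\label{lem:perc}
If $K$ is large enough, depending only on $\theta$, then in every large frame, conditionally on the history,
\begin{enumerate}
\item[(a)] a fallback has probability at most $Cb^{-3/2}e^{-\mu/10}(S+b)$;
\item[(b)] an entry move has probability at most $2e^{-\mu/4}$;
\item[(c)] $\E[S']\le e^{-\mu/10}(S+2b)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

We also take $K\ge10$, so that $e^{-\mu/10}\le1/2$ in large frames. The next lemma records what we need from the choice of $b$. Put $y_i=4^ib/45$ for $i\ge0$, and $y^*=\max(y_0,1/\eps)$.

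\begin{lemma}\label{lem:threshold}
We have $\sum_{i:\,y_i<1/\eps}y_i^2\psi(y_i)\le4\Phi$ and $\psi(y^*)\le\min\{2\eps/\sqrt\kappa,\ \eps^2y_0\}$.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Stability and Delay of the Cluster Policy}

\begin{theorem}\label{thm:upper}
For a suitable $\kappa$ depending only on $m,\theta,v$, the Cluster policy satisfies $T\le\frac1{2m\eps}+C(1+\Phi)$.
\end{theorem}
\begin{IEEEproof}
Fix one collector and let $\ell$ be its loss rate. Let $U$ be its remaining work plus $J/m$. Here $J\in\{0,\dots,m-1\}$ counts the arrivals since the last one assigned to this collector, and is initialized according to its place in the cyclic order. Every arrival raises $U$ by exactly $1/m$, so $(U,\ell)$ is a work process.

For a frame, let $M$ be the number of messages waiting at its start, $D$ its loss, and $\tau$ its duration. At the start, $M\le U\le M+1$. By Lemma \ref{lem:sweep}, $D\le C\sqrt M$, and $\tau\le M+D$.

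\emph{Stability.} At the end of a frame, $U$ is at most $b+1$ plus $1/m$ times a Poisson variable of mean $\lambda\tau$. If the frame starts at $U=u$, the second moment of this bound is at most $(\rho^2+o(1))u^2$ as $u\to\infty$. So $U^2$ contracts geometrically in expectation outside a bounded set. From that set, with probability bounded below, no arrival occurs until the collector has served everything and returned to the center. The next arrival assigned to it is then a regeneration epoch. By the Foster--Lyapunov comparison theorem \cite{MT09}, the sum of $(U+1)^2$ over the frame starts in a regeneration cycle has finite mean. Consequently, time averages converge and $\avg U<\infty$. Lemma \ref{lem:balance} now gives
\begin{equation}\label{eq:meanU}
\avg U=\frac{\rho}{2m\eps}+\xi,\qquad \eps\xi=\avg{U\ell}<\infty .
\end{equation}
The collector has at most $U+1$ messages, and all collectors have the same averages. Hence $T\le\frac1{2m\eps}+2(\xi+1)$, and it remains to prove $\xi\le C(1+\Phi)$.

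For a nonnegative quantity $Y$ attached to each frame, let $\Lambda[Y]$ be its long-run total per unit time, and let $\Lambda_+[Y]$ be the part due to large frames. By the renewal reward theorem, $Y$ may be replaced in these rates by its conditional mean given the history or the plan of the frame.

\emph{Frequency of large frames.} A large frame serves at least $n-b\ge n/2$ messages. The integral of $U$ over it is thus at least $n^2/8$, so
\begin{equation}\label{eq:nsq}
\Lambda_+[n^2]\le8\avg U\le8(1/\eps+\xi).
\end{equation}
Now let $x\ge1$. A large frame with $x\le n<2x$ starts with $U\le4x$ and lasts at least $x/2$. By Markov's inequality, with probability at least $1/2$ we have $U\le5x$ during its first $x/2$ time units. Lemma \ref{lem:balance}(c) gives
\[
\frac x4\,\Lambda_+[\one\{x\le n<2x\}]\le\pi(U\le5x)\le24m\eps x .
\]
Summing over $x=y,2y,4y,\dots$, we find that for $y\ge1$, $\beta>0$ and $0\le j\le2$,
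\begin{equation}\label{eq:freq}
\Lambda_+\big[(n/y)^je^{-\beta n/y}\one\{n\ge y\}\big]\le C_\beta\,\eps .
\end{equation}

\emph{Small frames.} Given the plan of a frame, $\ell$ is determined during it, and the mean of $U$ never exceeds $M+1+\tau\le CM$. So the frame contributes at most $CMD$ in expectation to $\int U\ell$. Small frames have $M\le Cb$, and $U\le1$ between frames. These periods together contribute at most $Cb\avg\ell=C\eps b$ to $\avg{U\ell}$. Large frames have $M\le2n$. Therefore
\begin{equation}\label{eq:split}
\eps\xi\le C\eps b+C\Lambda_+[nD].
\end{equation}

\emph{Fallbacks and entry moves.} We have $\Lambda[S]=\Lambda[S']<\infty$, and $S'=0$ after a small frame. Lemma \ref{lem:perc}(c) and \eqref{eq:freq} with $y=b$ give $\Lambda[S]\le\frac12\Lambda[S]+C\eps b$. Hence $\Lambda[S]\le C\eps b$.

A fallback has $nD\le Cn^{3/2}$. By Lemma \ref{lem:perc}(a), fallbacks contribute to $\Lambda_+[nD]$ at most
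\[
C\Lambda_+\big[(n/b)^{3/2}e^{-\mu/10}(S+b)\big]\le C\Lambda[S]+C\eps b\le C\eps b .
\]
An entry move has loss at most $\sqrt2/v$. By Lemma \ref{lem:perc}(b), entry moves contribute at most $C\Lambda_+[ne^{-\mu/4}]\le C\eps b$.

\emph{Sweeps of a cluster.} All vertices of the tree lie in $\mathcal C$, and every cell of $\mathcal C$ contains a vertex. Divide each cell into $4^i$ equal square subcells. Points in the same or adjacent subcells are within distance $h_i=\sqrt5\,2^{-i}/k=1/(3\sqrt{y_i})$. Since $\mathcal C$ is connected, no edge of the minimum spanning tree is longer than $h_0$. Also $h_0\le v/3$, so the second bound of Lemma \ref{lem:sweep} applies.

Let $Z_i$ be the number of level-$i$ subcells that contain no fresh message. We claim that at most $4Z_i$ edges are longer than $h_i$. The number of such edges is less than the number of components formed by the subcells that contain a vertex. If there are several components, each is adjacent to a subcell with no vertex. That subcell lies either in $\mathcal C$ or in a cell adjacent to $\mathcal C$ and outside it, which is vacant. In both cases it contains no fresh message. A subcell has at most four neighbors, which proves the claim.

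An edge with $h_{i+1}<|e|\le h_i$ has $\gamma(3|e|)\le\psi(y_i)$. There are at most $4Z_{i+1}$ such edges, and
\[
\E[Z_{i+1}]\le180\,y_i\,e^{-\beta n/y_i},\qquad\beta=\theta/180 .
\]
Let $i^*$ be the last index with $y_{i^*}\le n$. The edges of length at most $h_{i^*}$ number at most $2n\le8y_{i^*}$, and $e^{-\beta n/y_{i^*}}\ge e^{-1}$. So, given the history, the expected loss from the sweep of a cluster is at most
\[
C\sum_{i:\,y_i\le n}y_i\psi(y_i)\,e^{-\beta n/y_i}.
\]
We multiply by $n$ and apply $\Lambda_+$. For the terms with $y_i<y^*$, which have $y_i<1/\eps$, we use \eqref{eq:freq}. For the others we use $\psi(y_i)\le\psi(y^*)$, $\sum_{y_i\le n}y_i\le\frac43n$ and \eqref{eq:nsq}. These sweeps therefore contribute to $\Lambda_+[nD]$ at most
\[
C\eps\sum_{i:\,y_i<1/\eps}y_i^2\psi(y_i)+C\psi(y^*)(1/\eps+\xi).
\]

Substituting the three contributions in \eqref{eq:split} and applying Lemma \ref{lem:threshold}, we obtain
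\[
\xi\le C_1\big(b+\Phi+\xi/\sqrt\kappa\big),
\]
where $C_1$ does not depend on $\kappa$. Take $\kappa\ge4C_1^2$. Since $\xi$ is finite and $b\le180\kappa(1+\Phi)$, it follows that $\xi\le C(1+\Phi)$.
\end{IEEEproof}

\subsection{Particular Channels}

We return to the original units. Table \ref{tab} evaluates Theorem \ref{thm:main} for some rate functions.

\begin{table}[h]
\centering
\caption{Order of $T^*-s/(2m(1-\rho))$, in units of $s$}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
Rate function & Order of the remainder\\
\hline
$R(d)=0$ for all $d>0$ (the DTRP) & $(1-\rho)^{-2}$\\
$1-R(d)=\Theta(d^\alpha)$ as $d\to0$, with $0<\alpha\le1$ & $(1-\rho)^{-2/(1+\alpha)}$\\
\quad with $1<\alpha<3$ & $(1-\rho)^{-(3-\alpha)/2}$\\
\quad with $\alpha=3$ & $\log\frac1{1-\rho}$\\
\quad with $\alpha>3$ & $1$\\
$R(d)=\one\{d\le r\}$, uniformly in $r$ & $1+\min\{A/r^2,\,(1-\rho)^{-2}\}$\\
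\hline
\end{tabular}
\end{table}

For a power law, $\psi(n)=\Theta(n^{-(1+\alpha)/2})$. If $\alpha<1$, then $n^*=\Theta(\eps^{-2/(1+\alpha)})$ and \eqref{eq:psi3} applies. If $\alpha\ge1$, the integral in \eqref{eq:Phi} determines the order. The constants in these rows also depend on $R$.

For the disk model, $\psi(n)$ equals $n^{-1/2}$ for $n<A/r^2$ and is zero otherwise, so $n^*=\min\{A/r^2,\eps^{-2}\}$. In heavy load, the remainder is thus of the order of the number of disks needed to cover the region. Under the Cluster policy the distance never increases during a reception, so a message that has come into range stays in range until it is complete.

A collector flying at altitude $H>0$, with path loss exponent $p$ and transmit signal-to-noise ratio $P$, has a Shannon rate proportional to $\log(1+P(H^2+d^2)^{-p/2})$. This is the case $\alpha=2$ for every $p>0$. Hence
\[
T^*=\frac{s}{2m(1-\rho)}+\Theta\Big(\frac1{\sqrt{1-\rho}}\Big).
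\]
Under the bounded path loss $1/(1+d^p)$, the Shannon rate has $\alpha=p$. The remainder is then bounded exactly when $p>3$.

\section{Multiple Collectors}\label{sec:multi}

The Cluster policy lets every collector roam over the whole square. A \emph{partitioning policy} instead fixes $m$ subregions and makes each collector responsible for one of them \cite{BvR93,CM10}. This shortens travel but gives up the pooling of arrivals. When $R'(0)=0$, only pooling affects the leading term of the delay.

\begin{theorem}\label{thm:partition}
Every partitioning policy has delay at least $s/(2(1-\rho))$. Consequently, if $R'(0)=0$, the least delay $T_{part}$ among partitioning policies satisfies
\[
\liminf_{\rho\to1}\ T_{part}/T^*\ \ge\ m .
\]
\end{theorem}
\begin{IEEEproof}
Let subregion $j$ receive a fraction $p_j$ of the arrivals. It is a single-collector system with Poisson arrivals and load $m\rho p_j$, which must be less than one if the delay is finite. The proof of Theorem \ref{thm:first} does not use the locations. Applying it to each subregion, with the same average $\avg\cdot$, gives
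\[
T\ge\sum_{j=1}^m\frac{p_j\,s}{2(1-m\rho p_j)}\ge\frac{s}{2(1-\rho)},
\]
where the second inequality holds by convexity. The last claim follows from Corollary \ref{cor:criteria}(b).
\end{IEEEproof}

\section{Conclusion}

For collectors that receive while moving, we determined the delay added by mobility up to constant factors, uniformly over nonincreasing rate functions and loads $\rho\ge1/2$. In heavy load the answer is governed by the behavior of the rate near distance zero. If the rate has zero slope there, the collectors asymptotically attain the delay of a single pooled queue. The Cluster policy attains the optimal order of the remainder in every case.

Several questions remain open. We have not identified the constant in the remainder, nor its dependence on the number and speed of the collectors. Lemma \ref{lem:window} uses the assumption that receptions are not preempted. If they can be interrupted and resumed, the upper bound and the bound $T\ge s/(2m(1-\rho))$ remain valid, but we do not know the order of the remainder. Interference between collectors is also left for future work.

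\section*{Appendix A: Proof of Lemma \ref{lem:perc}}

Call a set of cells \emph{$*$-connected} if it is connected when cells that share a corner also count as adjacent. We use two standard facts about a $k\times k$ array of cells \cite{Kes82,Tim13}.
\begin{enumerate}
\item[(D1)] Either a cluster joins the left and right sides, or a $*$-connected set of vacant cells joins the top and bottom.
\item[(D2)] If an occupied cell $Q$ is outside a cluster $\mathcal C$, then some $*$-connected set of vacant cells meets every path of side-adjacent cells from $Q$ to $\mathcal C$.
\end{enumerate}
At most $64^j$ $*$-connected sets of $j$ cells contain a given cell, since each is traced by a walk of $2(j-1)$ steps. Put $w=\lceil\sqrt k\,\rceil$. Since $k\ge19$, we have $5\le w<k$.

Condition on the history. Extend the $n$ fresh locations to an infinite independent sequence with the same density. Let $\Pi^-$ and $\Pi^+-\Pi^-$ be independent Poisson variables with means $n/2$ and $3n/2$. Call a cell \emph{bare} if it contains none of the first $\Pi^-$ points. Let $P_Q$ be the number of the first $\Pi^+$ points in cell $Q$. These data are independent between cells. Each cell is bare with probability at most $e^{-\mu/2}$, and $P_Q$ is Poisson with mean at most $2\mu/\theta^2$.

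Let $F$ be the event that $\Pi^->n$, or $\Pi^+<n$, or some $*$-connected set of $w$ cells is entirely bare. By Chernoff's bound and $n\ge\mu b$, for large $K$,
\[
\Prob(F)\le2e^{-\mu b/10}+b\,(64e^{-\mu/2})^w\le b^{-1}e^{-\mu/4}.
\]
Let $B_Q$ be the event that, for some $1\le j<w$, there is a $*$-connected set of $j$ bare cells, all within $j$ rows and $j$ columns of $Q$. For large $K$,
\[
\Prob(B_Q)\le\sum_{j\ge1}(2j+1)^2\,64^je^{-\mu j/2}\le e^{-\mu/4}.
\]

Suppose that $F$ does not occur. Then every vacant cell is bare, so every $*$-connected vacant set has fewer than $w$ cells. By (D1), the cluster $\mathcal C$ exists. We claim that $B_Q$ occurs for every $Q\notin\mathcal C$. This is clear if $Q$ is vacant. Otherwise, take the separating set from (D2), and let $j<w$ be its size. Its bounding rectangle has sides of at most $j<k$ cells. The cells outside this rectangle form a connected set, and this set meets $\mathcal C$ because $\mathcal C$ spans all $k$ columns. So $Q$ must lie in the rectangle, which proves the claim. Applying it to the collector's own cell gives (b).

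Put $Y_Q=(L_Q+P_Q)\one_{B_Q}$. Outside $F$, a cell $Q\notin\mathcal C$ contains at most $Y_Q$ waiting messages. Recall that $\sum_QL_Q\le b$. By the Cauchy--Schwarz inequality, for large $K$,
\begin{align*}
\sum_Q\E[Y_Q]&\le be^{-\mu/4}+Cb\mu e^{-\mu/8}\le b/2,\\
\sum_Q\E[Y_Q^2]&\le2Se^{-\mu/4}+Cb\mu^2e^{-\mu/8}\le e^{-\mu/10}(S+b),
\end{align*}
where $C$ depends only on $\theta$. We always have $S'\le b^2$, and $S'\le\sum_QY_Q^2$ outside $F$. This gives (c).

Finally, $Y_Q$ and $Y_{Q'}$ are independent when $Q$ and $Q'$ are more than $2w$ rows or columns apart. Hence
\[
\mathrm{Var}\Big(\sum_QY_Q\Big)\le(4w+1)^2\sum_Q\E[Y_Q^2]\le C\sqrt b\,e^{-\mu/10}(S+b).
\]
A fallback requires either $F$ or $\sum_QY_Q>b$. Chebyshev's inequality and the bound on $\Prob(F)$ give (a).

\section*{Appendix B: Proof of Lemma \ref{lem:threshold}}

Recall that $y_0\ge\kappa(1+\Phi)$ and $\kappa\ge8$. For $y_0\le y\le1/\eps$, \eqref{eq:psi2} gives $\min\{1,y\psi(y)\}\le4\Phi/y\le4/\kappa<1$. Therefore
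\begin{equation}\label{eq:appB}
y\psi(y)\le\frac4\kappa,\qquad y^2\psi(y)\le4\int_{y/2}^y\min\{1,n\psi(n)\}\,dn .
\end{equation}
The intervals $[y_i/2,y_i]$ are disjoint, which proves the first claim. If $y_0\le1/\eps$, the second claim follows from \eqref{eq:appB} at $y=y^*=1/\eps$.

Now let $y^*=y_0>1/\eps$. It suffices to show $\psi(y_0)\le2\eps/\sqrt\kappa$, because $2\eps/\sqrt\kappa\le\eps\le\eps^2y_0$. If $n^*\ge1/\eps$, then $y_0\ge\kappa n^*/2$ by \eqref{eq:psi3}. Since $\psi(2n^*)<\eps$, the bound follows from \eqref{eq:psi1}. If $n^*<1/\eps$, put $z=\psi(1/\eps)/\eps<1$. By \eqref{eq:psi2}, $\Phi\ge z/(4\eps)$, so $\eps y_0\ge\kappa z/4$. Then \eqref{eq:psi1} gives
\[
\psi(y_0)\le\frac{z\eps}{\sqrt{\eps y_0}}\le2\eps\sqrt{z/\kappa}\le\frac{2\eps}{\sqrt\kappa}.
\]

\section*{Appendix C: Proof of Corollary \ref{cor:criteria}}

With $d=n^{-1/2}$ we have $n\psi(n)=(1-R(d))/d$. By Theorem \ref{thm:main}, the three properties of $T^*$ are equivalent to $\eps\Phi=O(1)$, $\eps\Phi\to0$ and $\Phi=O(1)$, respectively.

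(a) If $n\psi(n)$ is bounded for large $n$, then $n^*=O(1/\eps)$. Since $I\le1/\eps$, we get $\eps\Phi=O(1)$. Otherwise, choose $n_j\to\infty$ with $n_j\psi(n_j)\to\infty$. Along $\eps=\psi(n_j)\to0$ we have $n^*\ge n_j$, so $\eps\Phi\to\infty$.

(b) If $n\psi(n)\to0$, then $n^*\le1/\eps$ for small $\eps$, and $\Phi=I=o(1/\eps)$. Conversely, \eqref{eq:psi2} gives $\eps\Phi\ge\frac14\min\{1,\psi(1/\eps)/\eps\}$, so $\eps\Phi\to0$ forces $n\psi(n)\to0$.

(c) If $\int_0^\infty\min\{1,n\psi(n)\}\,dn$ is infinite, then $\Phi\to\infty$. If it is finite, then $n\psi(n)\to0$ by \eqref{eq:psi2}, and $\Phi=I$ stays bounded as $\eps\to0$. Thus $\Phi$ is bounded exactly when $\int_1^\infty n\psi(n)\,dn<\infty$. The substitution $n=u^{-2}$ turns this integral into $2\int_0^1(1-R(u))u^{-4}\,du$.

\begin{thebibliography}{99}

\bibitem{AB95} T. Andreae and H.-J. Bandelt, ``Performance guarantees for approximation algorithms depending on parametrized triangle inequalities,'' \emph{SIAM J. Discrete Math.}, vol.~8, pp.~1--16, 1995.

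\bibitem{BvR91} D. J. Bertsimas and G. van Ryzin, ``A stochastic and dynamic vehicle routing problem in the Euclidean plane,'' \emph{Oper. Res.}, vol.~39, pp.~601--615, 1991.

\bibitem{BvR93} D. J. Bertsimas and G. van Ryzin, ``Stochastic and dynamic vehicle routing in the Euclidean plane with multiple capacitated vehicles,'' \emph{Oper. Res.}, vol.~41, pp.~60--76, 1993.

\bibitem{BM19} M. Bliss and N. Michelusi, ``Trajectory optimization for rotary-wing UAVs in wireless networks with random requests,'' arXiv:1905.01755, 2019.

\bibitem{BG87} O. J. Boxma and W. P. Groenendijk, ``Pseudo-conservation laws in cyclic-service systems,'' \emph{J. Appl. Probab.}, vol.~24, pp.~949--964, 1987.

\bibitem{CCY26} G. P. Cachon, B. Cetin, and S. H. Yu, ``Service location flexibility in dynamic vehicle routing,'' arXiv:2611.31596, 2026.

\bibitem{CM10} G. D. \c{C}elik and E. Modiano, ``Dynamic vehicle routing for data gathering in wireless networks,'' arXiv:1008.4629, 2010.

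\bibitem{CM12} G. D. \c{C}elik and E. Modiano, ``Controlled mobility in stochastic and dynamic wireless networks,'' \emph{Queueing Syst.}, vol.~72, 2012.

\bibitem{ES12} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol.~72, pp.~311--359, 2012.

\bibitem{Few55} L. Few, ``The shortest path and the shortest road through $n$ points,'' \emph{Mathematika}, vol.~2, pp.~141--144, 1955.

\bibitem{Iv83} V. B. Iversen, ``Decomposition of an M/D/$r\cdot k$ queue with FIFO into $k$ E$_k$/D/$r$ queues with FIFO,'' \emph{Oper. Res. Lett.}, vol.~2, pp.~20--21, 1983.

\bibitem{KA09} V. Kavitha and E. Altman, ``Queueing in space: design of message ferry routes in sensor networks,'' in \emph{Proc. ITC'09}, 2009.

\bibitem{Kes82} H. Kesten, \emph{Percolation Theory for Mathematicians}. Birkh\"auser, 1982.

\bibitem{LeNy08} J. Le Ny, M. Dahleh, E. Feron, and E. Frazzoli, ``Continuous path planning for a data harvesting mobile server,'' in \emph{Proc. IEEE CDC'08}, 2008.

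\bibitem{LZZ16} J. Lyu, Y. Zeng, and R. Zhang, ``Cyclical multiple access in UAV-aided communications: a throughput-delay tradeoff,'' arXiv:1608.03180, 2016.

\bibitem{MT09} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.

\bibitem{Pen97} M. D. Penrose, ``The longest edge of the random minimal spanning tree,'' \emph{Ann. Appl. Probab.}, vol.~7, pp.~340--361, 1997.

\bibitem{Sek60} M. Sekanina, ``On an ordering of the set of vertices of a connected graph,'' \emph{Publ. Fac. Sci. Univ. Brno}, vol.~412, pp.~137--142, 1960.

\bibitem{Tim13} \'A. Tim\'ar, ``Boundary-connectivity via graph theory,'' \emph{Proc. Amer. Math. Soc.}, vol.~141, pp.~475--480, 2013.

\end{thebibliography}

\end{document}
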